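# SmoothI Revisited: Exact Error Rates and Sharp Temperature Thresholds for Smooth Rank Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking metrics can be optimized by gradient descent once their rank indicators are replaced by smooth functions. SmoothI, due to Thonet et al., builds such functions from a recursive softmax with inverse temperature $\alpha$ and offset $\delta$. Its known error bound requires $\alpha$ to grow at least like $2^K$ for a cutoff $K$. We replace this bound by matching upper and lower bounds. At every rank $r$ but the last, the error is asymptotic to $\exp(-\alpha(1-\delta)^{r-1}\Delta_r)$, where $\Delta_r$ is the gap to the next score. The exponential dependence on $K$ therefore disappears when $\delta\le 1/K$. For every list of distinct positive scores, we determine the inverse temperature needed for accuracy $\epsilon$, up to a factor that tends to $1$ as $\epsilon\to0$, uniformly in all other parameters. We also locate a phase transition at which the worst-case error drops from $1$ to $0$. Finally, we obtain error bounds for precision, average precision and NDCG with constants independent of the list length.

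## 1 Introduction

An information retrieval (IR) system is judged by the order in which it returns documents. The usual metrics are piecewise constant functions of the document scores, so their gradients are of no use for training. One remedy is to minimize a surrogate loss. Another is to smooth the metric itself [3, 4, 5], which raises the question of how much smoothing is compatible with a given accuracy.

Thonet, Cinar, Gaussier, Li and Renders [1, 2] addressed this question for their operator SmoothI. It applies a softmax repeatedly, each time damping the scores of the documents already selected. Their main theorem [1, Theorem 2] shows that the error on the first $K$ ranks is exponentially small in $\alpha/2^{K}$ once $\alpha$ passes a threshold. We know of no sharper analysis of this operator, and of no lower bound. For $K=50$ and scores that are at least $1$ and $10\%$ apart, the theorem requires $\alpha>10^{17}$, whereas the experiments of [1] use $\alpha\le100$.

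We determine both the true rate and the true threshold. The paper makes three contributions:

- **Matching bounds for every list.** We bound each smooth indicator from both sides, which gives its exact asymptotics and implies the theorem of [1] (Theorem 1). We then find the inverse temperature needed for accuracy $\epsilon$, up to a factor $1+O(\log\log(1/\epsilon)/\log(1/\epsilon))$ with an absolute implied constant (Theorem 2).
- **A sharp worst-case analysis.** In terms of the smallest score and the smallest score ratio, we give an explicit bound with the optimal exponent (Theorem 3). Its hypothesis involves the constant $1/e$, and beyond this constant the approximation can fail completely (Theorem 4).
- **Consequences for training.** We show that the stop-gradient rule of [1] is asymptotically exact (Theorem 5), and we remove the list-length factors from the bounds on IR metrics (Corollary 2).

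Section 2 sets up the problem. Section 3 contains the results on rank indicators, and Section 4 transfers them to metrics. Section 5 evaluates the bounds numerically, Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminaries

Consider $N\ge2$ documents with distinct positive scores, labelled so that $S_1>\dots>S_N>0$. Put $S_{N+1}=0$ and $\Delta_r=S_r-S_{r+1}$. The rank indicator $I^r_j$ then equals $1$ if $j=r$ and $0$ otherwise. Logarithms are natural unless a base is shown.

**Definition 1** (SmoothI [1]). Let $\alpha>0$, $\delta\in[0,1/2]$ and $\lambda=1-\delta$. The logits $x^r_j$ and the smooth rank indicators $p^r_j$ are defined recursively by
$$
x^r_j=\alpha S_j\prod_{l<r}(\lambda-p^l_j),\qquad p^r_j=\frac{e^{x^r_j}}{\sum_{k=1}^N e^{x^r_k}} .
$$

In [1], $p^r_j$ is written $I^{r,\alpha}_j$, and the values $\delta=0$ and $\delta=1/2$ are excluded. The error at rank $r$ and the error up to a cutoff $K\le N$ are
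$$
E_r=1-p^r_r=\max_j|p^r_j-I^r_j|,\qquad \mathcal E_K=\max_{r\le K}E_r .
$$

The earlier guarantee reads as follows. For $K\ge2$ and $0<\delta<1/2$, let $\beta=\min_{j<N}S_j/S_{j+1}$, $c=(\frac{\beta+1}2)^{1/(K-1)}$, and
$$
\gamma=\min\Big\{\delta,\ \tfrac12-\delta,\ \lambda\tfrac{c-1}{c+1}\Big\},\qquad
u=\exp\Big(-\frac{\alpha S_N}{2^{K-1}}\min\big\{1,\tfrac{\beta-1}2\big\}\Big).
$$
Theorem 2 of [1] states that $|p^r_j-I^r_j|\le\epsilon_\alpha:=(K-1)u$ for all $r,j\le K$, provided that
$$
(K-1)u<\gamma. \tag{C1}
$$

We compare $x^r_j$ with the logit $y^r_j=\alpha S_j\prod_{l<r}(\lambda-I^l_j)$ that exact indicators would produce. It equals $\alpha\lambda^{r-1}S_j$ for $j\ge r$ and $-\alpha\delta\lambda^{r-2}S_j$ for $j<r$. Define the *margins* and their exponential sums by
$$
m_{rj}=\frac{y^r_r-y^r_j}{\alpha}=
\begin{cases}\lambda^{r-1}(S_r-S_j),& j\ge r,\\ \lambda^{r-2}(\lambda S_r+\delta S_j),& j<r,\end{cases}
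\qquad T_r(a)=\sum_{j\ne r}e^{-am_{rj}} .
$$
Each $T_r$ is decreasing, and $T_r(\sigma a)\le T_r(a)^\sigma$ for $\sigma\ge1$. Direct substitution gives, for $r<N$ and $j\ne r$,
$$
m_{rj}=m_{r,r+1}+m_{r+1,j}/\lambda\ \ge\ m_{r,r+1}+m_{r+1,j}. \tag{1}
$$

## 3 Smooth Rank Indicators

### 3.1 Structure of the Recursion

A document receives a little mass at the ranks above its own, and this lowers its logit. Let $D_r=y^r_r-x^r_r$ be the loss suffered by document $r$ when its turn comes. Note that $D_1=0$.

**Lemma 1.** *For every $r\le N$:*

*(a) $x^r_j\le y^r_j$ for $j\ge r$.*

*(b) $|x^r_j-y^r_j|\le\alpha\lambda^{r-2}S_j\sum_{l<r}|p^l_j-I^l_j|$ for all $j$.*

*(c) $p^r_j\le e^{D_r-\alpha m_{rj}}$ for $j>r$.*

*(d) If $E_l\le1/2$ for all $l<r$, then $y^r_j\le x^r_j\le\alpha\lambda^{r-2}S_j\max\{E_j-\delta,0\}$ for $j<r$.*

*Proof.* Since $\lambda\ge1/2$, we have $|\lambda-p|\le\lambda$ for $p\in[0,1]$. This gives (a), and gives (b) by exchanging the factors one at a time. Part (c) follows from $p^r_j\le e^{x^r_j-x^r_r}$ and (a). In (d), the factor of $x^r_j$ with $l=j$ equals $E_j-\delta\ge-\delta$. The other $r-2$ factors lie in $[0,\lambda]$, because $p^l_j\le E_l\le\lambda$. ∎

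All our lower bounds rest on the next lemma. As long as SmoothI selects the right documents, the remaining ones stay in order and their gaps can only shrink.

**Lemma 2.** *Suppose that $E_l<1/2$ for all $l\le r$. Then, for $l\le r\le i\le j$,*
$$
0<x^r_j\le x^r_i,\qquad \frac{x^r_i}{x^r_j}\le\frac{S_i}{S_j},\qquad x^r_i-x^r_j\le\lambda^{r-l}(x^l_i-x^l_j).
$$

*Proof.* The case $r=1$ is immediate. Let $r>1$ and assume the statement for $r-1$. We have $x^r_k=f(x^{r-1}_k)$ for all $k$, where
$$
f(x)=x(\lambda-e^x/Z),\qquad Z=\sum_ke^{x^{r-1}_k}.
$$
On $[0,\infty)$, the function $f$ is concave and $f'\le\lambda$.

The logit $x^r_j$ is positive because $p^{r-1}_j\le E_{r-1}<\lambda$. The hypothesis $E_r<1/2$ gives $x^r_r\ge x^r_j$. Since $x^{r-1}_j\le x^{r-1}_i\le x^{r-1}_r$, concavity yields
$$
x^r_i\ge\min\{x^r_j,x^r_r\}=x^r_j .
$$
Next, $p^{r-1}_i\ge p^{r-1}_j$, so $x^r_i/x^r_j\le x^{r-1}_i/x^{r-1}_j\le S_i/S_j$. Finally, $f'\le\lambda$ gives $x^r_i-x^r_j\le\lambda(x^{r-1}_i-x^{r-1}_j)$, and the last claim follows by induction. ∎

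### 3.2 Quality of the Approximation

An error at rank $r<K$ can spoil later ranks in two ways. It can push document $r+1$ below document $r+2$, or it can leave document $r$ strong enough to be selected again. The two terms of
$$
\rho_r=\min\Big\{\frac{\lambda\Delta_{r+1}}{S_{r+1}},\ \ \delta+\frac{\lambda S_K}{S_r}\Big\}
$$
measure the error that each mechanism tolerates. Note that $\rho_r\le\lambda$.

**Theorem 1.** *(i) If $\mathcal E_K<1/2$, then for all $r\le K$ and $j\le N$,*
$$
\frac{p^r_j}{p^r_r}\ge e^{-\alpha m_{rj}},\qquad\text{and hence}\qquad \frac{E_r}{1-E_r}\ge T_r(\alpha).
$$

*(ii) Let $0<\theta<1$ and $a=(1-\theta)\alpha$. Suppose that*
$$
T_r(a)\le\theta\rho_r/4\quad\text{for all } r<K. \tag{C2}
$$
*Then for all $r\le K$ and $j\le N$,*
$$
\frac{p^r_j}{p^r_r}\le e^{-am_{rj}},\qquad\text{and hence}\qquad\frac{E_r}{1-E_r}\le T_r(a).
$$

*Proof.* (i) We need $x^r_r-x^r_j\le\alpha m_{rj}$. For $j\ge r$, this is Lemma 2 with $l=1$ and $i=r$. For $j<r$, it follows from Lemma 1(a) and (d).

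(ii) For $l<K$, (C2) gives $e^{-am_{l,l+1}}\le1/4$. By (1),
$$
e^{-am_{lj}}\le\tfrac14e^{-am_{l+1,j}}\qquad(l<K,\ j\ne l). \tag{2}
$$
We use induction on $r$. The case $r=1$ holds because $x^1=y^1$. Let $2\le r\le K$ and assume the claim at all earlier ranks. Summing the geometric series given by (2), we obtain
$$
\sum_{l<j}p^l_j\le\tfrac43T_{j-1}(a)\le\tfrac\theta3\rho_{j-1}\quad(2\le j\le r),
\qquad
\sum_{j<l<r}p^l_j\le\tfrac43T_{r-1}(a)\le\tfrac\theta3\lambda\quad(j<r). \tag{3}
$$
Lemma 1(b) and the first bound give $D_r\le\frac\theta3\alpha\lambda^{r-1}\Delta_r$. For $j>r$, Lemma 1(a) now yields
$$
x^r_r-x^r_j\ge\alpha m_{rj}-D_r\ge am_{rj}.
$$

For $j<r$, write $x^r_j=\alpha\lambda^{r-2}S_j(E_j-\delta)v$, where $v=\prod_{l<r,\,l\ne j}(1-p^l_j/\lambda)$. By (3), $1-\frac{2\theta}3\le v\le1$. By the induction hypothesis and $S_K\le S_r$, we also have $E_j\le T_j(a)\le\frac\theta4(\delta+\lambda S_r/S_j)$. Therefore
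$$
x^r_j-y^r_j=\alpha\lambda^{r-2}S_j\big(E_jv+\delta(1-v)\big)\le\theta\alpha\lambda^{r-2}\Big(\tfrac14\lambda S_r+\tfrac{11}{12}\delta S_j\Big).
$$
Adding $D_r\le\frac\theta3\alpha\lambda^{r-1}S_r$ gives a total of at most $\theta\alpha m_{rj}$. Thus $x^r_r-x^r_j\ge am_{rj}$ in this case too. ∎

**Corollary 1.** *Fix the scores and $\delta$. As $\alpha\to\infty$, we have $p^r_j=(1+o(1))e^{-\alpha m_{rj}}$ for all $r$ and $j$. In particular,*
$$
E_r=(1+o(1))\exp\big(-\alpha(1-\delta)^{r-1}\Delta_r\big)\qquad(r<N).
$$

*Proof.* Take $K=N$ and $\theta=\alpha^{-2}$. Then (C2) holds for large $\alpha$, so $\mathcal E_N\to0$ and both parts of Theorem 1 apply. The ratio of the two bounds is $e^{m_{rj}/\alpha}\to1$. For $r<N$, the margin $m_{r,r+1}$ is strictly smaller than every other $m_{rj}$ with $j\ne r$, by (1). ∎

Every margin with $r\le K$ and $j\ne r$ is at least $\lambda^{K-1}S_N\min\{1,\beta-1\}$. The true exponent is therefore at least $(2-2\delta)^{K-1}$ times the exponent in $\epsilon_\alpha$.

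**Recovering the earlier bound.** Theorem 1 covers the whole range of (C1). Under (C1), we have $u\le\gamma\le1/4$. We also have $\gamma\le\rho_r$, since $\gamma\le\delta$ and $\frac{c-1}{c+1}\le1-\frac1\beta$.

For $r<K$, the term $e^{-\alpha m_{rj}}$ is at most $u^{4(j-r)}$ if $j>r$, and at most $u^4$ if $j<r$. For $r=K$, the same bounds hold with $2$ in place of $4$; when $j<K$, use $m_{Kj}\ge\lambda^{K-2}S_K$. With $\theta=1/5$, it follows that
$$
T_r(a)\le\frac{(K-1)u^{16/5}}{1-u^{16/5}}\le\frac{\epsilon_\alpha}{20}\le\frac{\theta\rho_r}4\quad(r<K),
\qquad T_K(a)\le\frac{Ku^{8/5}}{1-u^{8/5}}\le\epsilon_\alpha .
$$
So (C1) implies (C2), together with $\mathcal E_K\le\max_{r\le K}T_r(a)\le\epsilon_\alpha$.

### 3.3 The Required Inverse Temperature

We now show that the tolerances $\rho_r$ are also necessary, on every list. Given a target accuracy $\epsilon$, let
$$
\alpha^*(\epsilon)=\inf\{a>0:\ \mathcal E_K\le\epsilon\text{ for every }\alpha\ge a\}.
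$$
Put $\tau_r=\min\{\epsilon,\rho_r\}$ for $r<K$ and $\tau_K=\epsilon$, and let
$$
\Lambda(\epsilon)=\min\{a>0:\ T_r(a)\le\tau_r\text{ for all }r\le K\}.
$$
The number $\Lambda(\epsilon)$ depends only on explicit sums and does not involve the recursion.

**Theorem 2.** *Let $0<\epsilon\le1/8$ and $\ell=\log(1/\epsilon)$. For every list, every $K\le N$ and every $\delta\in[0,1/2]$,*
$$
1-\frac{\log2}{\ell}\ \le\ \frac{\alpha^*(\epsilon)}{\Lambda(\epsilon)}\ \le\ \frac{\ell+\log(4\ell)}{\ell-1}.
$$
*The ratio thus lies in $[2/3,4]$, and it tends to $1$ uniformly as $\epsilon\to0$.*

*Proof.* For the upper bound, take $\theta=1/\ell$ and $\sigma=1+\log(4\ell)/\ell$. If $a=(1-\theta)\alpha\ge\sigma\Lambda$, then for all $r\le K$,
$$
T_r(a)\le\tau_r^\sigma\le\tau_r\epsilon^{\sigma-1}=\theta\tau_r/4 .
$$
Theorem 1(ii) gives $\mathcal E_K\le\epsilon$. Hence $\alpha^*\le\sigma\Lambda/(1-\theta)$, which is the stated bound.

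For the lower bound, fix $\alpha>\alpha^*$. We prove in three steps that $T_r(\alpha)\le2\tau_r$ for all $r\le K$.

*Step 1: the target accuracy.* Theorem 1(i) gives
$$
T_r(\alpha)\le\tfrac87E_r\le\tfrac87\epsilon\le\tfrac17. \tag{4}
$$
Moreover, for $l\le k\le K$ with $k<N$, Lemma 2 gives $x^l_k-x^l_{k+1}\ge x^k_k-x^k_{k+1}\ge\log7$. Hence
$$
p^l_{k+1}\le p^l_k/7. \tag{5}
$$

*Step 2: the first term of $\rho_r$.* Let $r<K$. If $r+1=N$, this term equals $\lambda\ge1/2$, and (4) suffices. Otherwise, combine $x^{r+1}_{r+1}\ge x^{r+1}_{r+2}$ with the ratio bound of Lemma 2 at rank $r$ to get
$$
S_{r+1}(\lambda-p^r_{r+1})\ge S_{r+2}(\lambda-p^r_{r+2}).
$$
With (5), this gives $\lambda\Delta_{r+1}\ge\frac67S_{r+1}p^r_{r+1}$. By (1), (4) and Theorem 1(i),
$$
T_r(\alpha)\le e^{-\alpha m_{r,r+1}}\big(1+T_{r+1}(\alpha)\big)\le\big(\tfrac87\big)^2p^r_{r+1}\le2\,\frac{\lambda\Delta_{r+1}}{S_{r+1}} .
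$$

*Step 3: the second term of $\rho_r$.* Let $r<K$, and view $x^{r+1}_K-x^{r+1}_r$ as a continuous function of the inverse temperature on $[\alpha,\infty)$. By Corollary 1, it is eventually positive. If it vanished somewhere, documents $r$ and $K$ would have equal logits at every rank from $r+1$ on. We would then have $p^K_r=p^K_K$ and $E_K\ge1/2$, contradicting $\alpha>\alpha^*$. The function is therefore positive at $\alpha$, so
$$
x^r_r(E_r-\delta)=x^{r+1}_r<x^{r+1}_K\le\alpha\lambda^rS_K .
$$
By (5), $\sum_{l<r}p^l_r\le\sum_{k\ge1}7^{-k}=1/6$. Lemma 1(b) then gives $x^r_r\ge\frac23\alpha\lambda^{r-1}S_r$. Hence $E_r\le\delta+\frac32\lambda S_K/S_r$, and (4) yields $T_r(\alpha)\le2(\delta+\lambda S_K/S_r)$.

To conclude, let $\sigma'=\ell/(\ell-\log2)$. Since $\tau_r\le\epsilon$, we have $2\tau_r\le\tau_r^{1/\sigma'}$. Thus $T_r(\sigma'\alpha)\le\tau_r$ for all $r\le K$, and $\Lambda\le\sigma'\alpha$. Letting $\alpha$ decrease to $\alpha^*$ finishes the proof. ∎

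### 3.4 Worst-Case Error and Phase Transition

We return to the parameters used in [1]. Fix $s>0$ and $0<\eta\le1$. Let $W_K(\alpha)$ be the supremum of $\mathcal E_{\min\{K,N\}}$ over all lists, of any length, such that
$$
S_N\ge s\qquad\text{and}\qquad S_j\ge(1+\eta)S_{j+1}\quad\text{for all } j<N .
$$
A given list is covered by taking $s=S_N$ and $\eta=\min\{1,\beta-1\}$. The class is closed under scaling up the scores, so $W_K$ is non-increasing in $\alpha$. We call $S_j=s(1+\eta)^{N-j}$ the *geometric list* of length $N$.

**Theorem 3.** *Let $A=\alpha(1-\delta)^{K-1}s$. For every $\alpha>0$,*
$$
W_K(\alpha)\ge\frac1{e^{\eta A}+1}.
$$
*Suppose moreover that*
$$
A\ge6+2\log K\qquad\text{and}\qquad\mu:=\frac{A}{e^{\eta A}-1}\le\frac1e, \tag{C3}
$$
*and let $L\in(0,1]$ solve $L=\mu e^L$. Then*
$$
W_K(\alpha)\le\frac{e^L}{e^{\eta A}-1}+(K-1)e^{4-A}.
$$

For fixed $K$ and $\eta<1$, the ratio of the two bounds tends to $1$ as $\alpha\to\infty$. When $\delta\le1/K$, we have $A\ge\alpha s/e$, so the cutoff costs at most a factor $e$ in the exponent.

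*Proof.* For the lower bound, take the geometric list of length $K+1$. It has $T_K(\alpha)\ge e^{-\eta A}$. Either $\mathcal E_K\ge1/2$ or Theorem 1(i) applies, and the bound holds in both cases.

For the upper bound, take any list in the class and consider ranks $r\le\min\{K,N\}$. The function $\varphi(z)=z/(e^{\eta z}-1)$ is decreasing. For $l<r$, we have $m_{lr}\ge(r-l)\eta\lambda^{r-2}S_r$. Lemma 1(b) and (c) therefore give, for every $\alpha$,
$$
D_r\le\varphi(\alpha\lambda^{r-2}S_r)\exp\Big(\max_{l<r}D_l\Big)\qquad(r\ge2). \tag{6}
$$
The first factor is at most $\varphi(A)=\mu$. Under (C3), induction gives $D_r\le\mu e^L=L\le1$.

For $r<N$, put $g_r=\alpha\lambda^{r-1}\Delta_r$. Then $g_r\ge\eta A$ and $y^r_r\le2g_r/\eta$. Also $\eta A\ge1$, because (C3) gives $e^{\eta A}\ge eA$. Using Lemma 1(c), and the fact that $ze^{-z}$ decreases for $z\ge1$, we get
$$
\sum_{j>r}p^r_j\le\frac{e^{L-g_r}}{1-e^{-\eta A}}\le\frac{e^L}{e^{\eta A}-1},
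\qquad y^r_r\sum_{j>r}p^r_j\le2\mu e^L\le2. \tag{7}
$$
For $r=N$, these sums are empty.

It remains to control the documents already selected. We show by induction that $y^r_rE_r\le3$. Suppose this holds at all ranks $j<r$. Since $y^j_j\ge A$, we have $E_j\le3/A\le1/2$, and Lemma 1(d) gives $x^r_j\le y^j_jE_j\le3$. As $x^r_r\ge y^r_r-1$,
$$
\sum_{j<r}p^r_j\le(K-1)e^{4-y^r_r}\le(K-1)e^{4-A}. \tag{8}
$$
Since $A\le e^{A/2-1}$ for $A\ge6$, the first inequality of (8) also gives
$$
y^r_r\sum_{j<r}p^r_j\le KAe^{4-A}\le Ke^{3-A/2}\le1 .
$$
With (7), this closes the induction. Adding the first bound of (7) to (8) proves the theorem. ∎

Inequality (6) compares the losses with the iteration $D\mapsto\mu e^D$. By Euler's classical result on iterated exponentials (see [14]), this iteration stays bounded from $D=0$ exactly when $\mu\le1/e$. The next theorem shows that SmoothI breaks down at this very point when $\delta=0$. For fixed $\delta>0$ and $K$, only the last step of the recursion matters, and the transition lies elsewhere.

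**Theorem 4.** *Fix a real number $\xi\ne0$, let $\eta\to0$, and write $g=\alpha(1-\delta)^{K-2}s\eta$. Consider either of the following regimes:*

*(i) $\delta\in(0,1/2]$ and $K\ge2$ are fixed, and $g=\log\frac1\eta+\log\frac1{1-\delta}+\xi$;*

*(ii) $\delta=0$, $\ \log^2\frac1\eta\le K\le e^{1/\eta}$, and $g=\log\frac1\eta+\log\log\frac1\eta+1+\xi$.*

*Then $W_K(\alpha)\to0$ if $\xi>0$, and $W_K(\alpha)\to1$ if $\xi<0$.*

In regime (ii), $\mu\to e^{-1-\xi}$. The constant $1/e$ in (C3) is therefore best possible.

*Proof.* By rescaling, we may assume $s=1$.

(i) Let $B=\alpha\lambda^{K-2}=g/\eta$. Then
$$
\varphi(B)=(e^{-\xi}+o(1))\lambda g,\qquad \varphi(B/\lambda)=O(g\,\eta^{1/\lambda-1})\to0 .
$$
By (6), uniformly over the class, $D_r=o(1)$ for $r<K$ and $D_K\le(e^{-\xi}+o(1))\lambda g$. Lemma 1(c) gives
$$
\sum_{j>r}p^r_j\le\frac{e^{D_r}}{e^{\lambda g}-1}.
$$
This tends to $0$ for $r<K$, and also for $r=K$ if $\xi>0$. If all errors before rank $r$ are at most $\delta$, then $x^r_j\le0$ for $j<r$ by Lemma 1(d), while $x^r_r\ge\lambda B-D_r\to\infty$. By induction, $E_r\to0$ uniformly for $r<K$, and also for $r=K$ if $\xi>0$.

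Now let $\xi<0$, and take the geometric list of length $K+1$. Theorem 1(i) with cutoff $K-1$ gives
$$
p^{K-1}_K\ge(1-o(1))e^{-(1+\eta)g}=(1-o(1))e^{-g}.
$$
Since $x^K_K\le BS_K(\lambda-p^{K-1}_K)$, it follows that $D_K\ge Bp^{K-1}_K\ge(e^{-\xi}-o(1))\lambda g$. On the other hand, Lemma 1(b) and (c) give $y^K_{K+1}-x^K_{K+1}=O(Be^{-2g})=o(1)$. Therefore
$$
x^K_K-x^K_{K+1}=\lambda g-D_K+o(1)\to-\infty,
$$
and $E_K\to1$.

(ii) Here $A=\alpha=g/\eta$, and both $\mu$ and $\alpha e^{-g}$ tend to $\nu=e^{-1-\xi}$. If $\xi>0$, then (C3) eventually holds, and Theorem 3 gives $W_K\to0$.

Let $\xi<0$, so that $\nu>1/e$. Take the geometric list of length $N=\lfloor\log^2(1/\eta)\rfloor\le K$. Then $S_j=1+o(1)$, and $g\le\alpha\Delta_j\le g+o(1)$ for $j<N$. These estimates and those below are uniform in the indices.

Suppose that $2\le r\le N-2$ and that $D_l\le g/3$ for all $l<r$. Lemma 1(c) gives $p^l_j\le e^{g/3-(j-l)g}$ for $l<r$ and $j>l$. If the errors before a rank $l<r$ are at most $1/2$, then $x^l_j\le\alpha S_1/2$ for $j<l$ by Lemma 1(d), while $x^l_l\ge\alpha-g/3$. Induction on $l$ thus shows that
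$$
E_l\le2e^{-2g/3}+Ne^{-\alpha/3}=o(1)\qquad(l<r).
$$
For $k\le r$ and $j>k$, Lemma 1(b) gives
$$
0\le y^k_j-x^k_j=O(\alpha e^{-5g/3})=o(1),\qquad\text{so}\qquad p^k_{k+1}=p^k_k\,e^{D_k-g+o(1)}. \tag{9}
$$
Fix $\nu'\in(1/e,\nu)$. For small $\eta$, we deduce that
$$
D_r\ge x^{r-1}_r\,p^{r-1}_r\ge\nu'e^{D_{r-1}}\ge D_{r-1}+\log(e\nu'),
$$
where the last step is the inequality $e^z\ge1+z$. The losses thus grow by a fixed positive amount at each rank. As $N\sim g^2$, there is a first rank $r$ with $D_r>g/3$, and it satisfies $r=O(g)$ and $r\le N-2$. Estimate (9) holds at this rank.

If $p^r_r\le e^{-g/6}$, then $E_r=1-o(1)$. Otherwise, (9) gives $\alpha p^r_{r+1}\ge(\nu-o(1))e^{g/6}$. It also gives $x^r_{r+1}-x^r_{r+2}=g+o(1)$, so $p^r_{r+2}=o(p^r_{r+1})$. Hence
$$
x^{r+1}_{r+1}-x^{r+1}_{r+2}=g+o(1)-(1+o(1))\,\alpha p^r_{r+1}\to-\infty,
$$
and $E_{r+1}=1-o(1)$. In both cases $W_K\to1$. ∎

### 3.5 Gradient Stabilization

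The implementation in [1] treats the product $w^r_j=\prod_{l<r}(\lambda-p^l_j)$ as a constant during backpropagation. This stop-gradient rule was adopted for empirical reasons. Corollary 1 implies that its relative error vanishes.

**Theorem 5.** *Fix the scores, $\delta$, and $j\ne r$. As $\alpha\to\infty$, the gradient of $p^r_j$ with respect to the scores and its stop-gradient version are both of the form*
$$
-\alpha e^{-\alpha m_{rj}}\big(\nabla m_{rj}+o(1)\big),\qquad\text{where }\nabla m_{rj}\ne0 .
$$

*Proof.* Assume the claim at all ranks $l<r$. Then $\nabla p^l_k\to0$ for $k\ne l$, and also for $k=l$ because $\sum_kp^l_k=1$. Hence $\nabla w^r_k\to0$ for every $k$. Now
$$
\nabla x^r_k=\alpha w^r_k\nabla S_k+\alpha S_k\nabla w^r_k,
$$
and the stop-gradient rule deletes the second term. With or without that term, Corollary 1 gives $\nabla x^r_k=\nabla y^r_k+o(\alpha)$. Therefore
$$
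\nabla p^r_j=p^r_j\Big(\nabla x^r_j-\sum_kp^r_k\nabla x^r_k\Big)=-\alpha p^r_j\big(\nabla m_{rj}+o(1)\big),
$$
and Corollary 1 completes the induction. Finally, $\partial m_{rj}/\partial S_r=\lambda^{r-1}\ne0$. ∎

The two gradients behave very differently at ties. Suppose that $N\ge3$ scores all equal $s$. All logits at rank $l$ then equal $x^l=\alpha s(\lambda-1/N)^{l-1}$. Differentiating the recursion along a nonzero vector $v$ with zero sum shows that the derivative of $p^r$ is
$$
\frac\alpha N\prod_{l<r}\Big(\lambda-\frac{1+x^l}N\Big)\,v ,
$$
which has order $\alpha^r$. In contrast, the stop-gradient partial derivatives never exceed $\alpha$ in absolute value.

## 4 Application to IR Metrics

Let $z_j$ be the relevance of document $j$, with at least one $z_j$ positive. Put $h(z)=2^z-1$. For a single query,
$$
\mathrm{P@}K=\frac1K\sum_{r\le K}z_r,\qquad
\mathrm{AP}=\frac1R\sum_{k\le N}z_k\,\mathrm{P@}k,\qquad
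\mathrm{NDCG@}K=\frac1{Z_K}\sum_{r\le K}\frac{h(z_r)}{\log_2(r+1)} .
$$
Here $R=\sum_jz_j$, and $Z_K$ is the maximum of the last sum over all orderings. Relevance is binary for the first two metrics and lies in $[0,G]$ for the third. The smooth metrics of [1], marked by a superscript $\alpha$, replace $z_r$ by $\tilde z_r=\sum_jp^r_jz_j$ and keep $R$ and $Z_K$ unchanged.

**Corollary 2.** *Assume (C2), with $K=N$ in the case of AP, and suppose that $t:=\max_{r\le K}T_r(a)\le1$. Then*
$$
|\mathrm{P@}K-\mathrm{P@}K^\alpha|\le t,\qquad|\mathrm{AP}-\mathrm{AP}^\alpha|\le\tfrac{14}3t,
$$
$$
|\mathrm{NDCG@}K-\mathrm{NDCG@}K^\alpha|\le\max\{\tfrac83,\ 1+G\log2\}\,t .
$$

*Proof.* Let $Q$ be the $K\times N$ matrix $(p^r_j)$ with its diagonal set to zero. By Theorem 1(ii), its row sums are at most $t$. By (2), the entries of a column above the diagonal sum to at most $\frac43t$, and so do those below it. The column sums of $Q$ are thus at most $\frac83t$.

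For binary relevance, $|\tilde z_r-z_r|\le t$, which proves the first bound at every cutoff $k\le K$. Summing by columns gives $\sum_r|\tilde z_r-z_r|\le\frac{11}3tR$. Since $\mathrm{P@}k^\alpha\le1$,
$$
|\mathrm{AP}-\mathrm{AP}^\alpha|\le\frac1R\sum_k\big(|\tilde z_k-z_k|+z_kt\big)\le\tfrac{14}3t .
$$

For NDCG, convexity gives $h(\tilde z_r)\le h(z_r)+\sum_jQ_{rj}h(z_j)$. By the Birkhoff–von Neumann theorem, a nonnegative matrix with row and column sums at most $1$ is a convex combination of partial permutation matrices. Each of these has discounted gain at most $Z_K$. Applying this to $Q/(\frac83t)$ shows that the smooth NDCG exceeds the true one by at most $\frac83t$.

In the other direction, $\tilde z_r\ge(1-t)z_r$. With $b=z_r\log2$,
$$
h(z_r)-h(\tilde z_r)\le tbe^b\le t(1+b)(e^b-1)\le t(1+G\log2)\,h(z_r).
$$
Multiplying by the discounts and summing over $r$ finishes the proof. ∎

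These bounds can be averaged over queries. Under (C1), they hold with $t\le\epsilon_\alpha$, by Section 3.2. The corresponding per-query bounds in [1] are $R\epsilon_\alpha$, $2N(\epsilon_\alpha+\epsilon_\alpha^2)$ and $N\epsilon_\alpha$. For relevance grades from $0$ to $4$, all three of our constants are below $5$, whatever the length of the list.

## 5 Numerical Illustration

Take $s=1$, $\eta=0.1$ and a target error of $10^{-3}$. The lower bound of Theorem 3 exceeds the target at $A=69$. At $A=70$, we have $\mu<0.064$ and $L<0.07$, and the upper bound is below the target for every $K\le10^{13}$. The least $\alpha$ with $W_K(\alpha)\le10^{-3}$ therefore lies between $69\lambda^{1-K}$ and $70\lambda^{1-K}$.

The table compares this range with the value required by [1, Theorem 2] for $S_N=1$ and $\beta=1.1$. All entries are computed from the formulas.

| $\delta$ | $K$ | $\alpha$ required by [1] | Range containing the true value |
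|---|---|---|---|
| $0.1$ | $10$ | $9.3\times10^{4}$ | $178$ to $181$ |
| $0.1$ | $50$ | $1.3\times10^{17}$ | $12{,}049$ to $12{,}225$ |
| $0.01$ | $50$ | $1.3\times10^{17}$ | $112$ to $115$ |
| $0$ | up to $10^{13}$ | not covered | $69$ to $70$ |

## 6 Related Work

Smooth IR metrics include **SoftRank** [3], the smoothing of Chapelle and Wu [4], and **Approx** [5], whose sigmoid approximation of positions comes with exponential error bounds. The closest work to ours is **SmoothI** [1, 2]. The operator, the smooth metrics and the use of the stop-gradient rule come from there. So does the plan of inducting over ranks while comparing each logit with the winning one, which our upper bounds refine. A related recursive softmax appeared earlier in the work of Plötz and Roth [6], and Xie and Ermon [7] proved an order-consistency property for it. Lemma 2 is similar in spirit, but it concerns a different recursion and also controls the gaps.

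Other relaxations avoid recursion. They include **NeuralSort** [8], **SoftSort** [9], and top-$k$ operators based on optimal transport [10]. Mohammad-Taheri, Colbrook and Brugiapaglia [11] give temperature conditions under which algorithms built on SoftSort approximate their exact versions. Vivier-Ardisson et al. [12] study top-$k$ operators obtained by smoothing dynamic programs. Critical inverse temperatures for a single softmax are studied by Hayase and Karakida [13]. The transition in Theorem 4 has a different cause, namely the feedback between successive softmaxes.

By its definition, SoftSort with the absolute distance has error asymptotic to $e^{-\alpha\Delta_{r-1}}+e^{-\alpha\Delta_r}$ at an interior rank. Corollary 1 shows that SmoothI with $\delta=0$ incurs only the second term, while being analytic in the scores and using no hard sort. This comparison is at equal inverse temperature, and does not account for the large derivatives near ties described in Section 3.5.

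## 7 Conclusion

We have determined the asymptotic error of SmoothI on every list of distinct positive scores, and the inverse temperature at which a prescribed accuracy is reached. The factor $2^{K-1}$ of the earlier analysis can be replaced by $(1-\delta)^{-(K-1)}$, which is optimal and is bounded when $\delta\le1/K$. A threshold on $\alpha$ cannot be avoided, since below it small errors at early ranks can lead to the selection of the wrong document. These results concern approximation only. Whether choosing $\delta$ of order $1/K$ also improves trained rankers at deep cutoffs is a question for experiments.
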